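# A Short Proof of the Oracle Property of Prewhitened Local Polynomial Regression

Claude

*Autonomous unpublished manuscript*

---

Xiao, Linton, Carroll, and Mammen (2003) showed that a local polynomial estimator computed from responses prewhitened by a fitted autoregression has the same normal limit as the estimator that knows the filter and the past errors. We give a short, self-contained proof. Given the regressors, the smoothing errors are linear in the disturbances, so it suffices to bound the lengths of a few weight vectors, and this is a matter of counting neighbors. No uniform convergence rate, mixing central limit theorem, or fourth moment is needed. We work under the original assumptions and make explicit two conditions that the original argument leaves tacit: the pilot design does not degenerate at the boundary of the support, and higher order biases are negligible, as they are for bandwidths of at most the usual order. Examples show that neither condition can be omitted.

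KEY WORDS: Autocorrelated errors; Linear smoother; Median of means; Prewhitening; Strong mixing.

---

## 1. INTRODUCTION

Suppose that we observe

$$Y_t=m(X_t)+u_t,\qquad t=1,\dots,T, \tag{1}$$

where $m$ is smooth, $\{X_t\}$ is a stationary process in $\mathbb R^d$, and $\{u_t\}$ is a linear process independent of $\{X_t\}$. The usual local polynomial estimator of $m(x)$ has asymptotic variance proportional to $\operatorname{var}(u_t)$ (Masry 1996a). Xiao, Linton, Carroll, and Mammen (2003), hereafter XLCM, subtract from each response an estimate of the predictable part of $u_t$ and smooth again. Their main result, Theorem 2, says that $\operatorname{var}(u_t)$ is then replaced by the innovation variance.

Their proof expands the pilot estimator, substitutes the expansion into the fitted autoregression and the final smoother, and evaluates the resulting multiple sums, some of which involve fourth moments of the innovations. It also draws on the limit theory of Masry (1996a,b) and the autocovariance rates of Hannan and Deistler (1988). Later work has changed the model or the estimator. Su and Ullah (2006) allowed a nonparametric error autoregression, Linton and Mammen (2008) estimated $m$ from an integral equation, Martins-Filho and Yao (2009) treated a general parametric error covariance, and Geller and Neumann (2018) used leads as well as lags. Our aim is to simplify the proof for the original estimator.

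The argument rests on three observations.

- A lower bound on the local design matrices is all that is needed to control the smoothing weights. It follows from Chebyshev's inequality on blocks of the sample.
- Two pilot fits use disjoint observations unless their design points are close. The final smoother selects times with $X_t$ near $x$, and few pairs of these have lagged regressors that are also close. The pilot noise therefore averages out.
- The autoregressive coefficients need only be estimated with error $o_p(\tau^{-1/2})$, where $\tau$ is the fitted order. At this accuracy the Cauchy–Schwarz inequality disposes of the pilot error.

The ingredients have precedents. Our starting decomposition regroups that of XLCM. Conditioning on the design is standard (Ruppert and Wand 1994), as is bounding weights through the smallest eigenvalue (Tsybakov 2009, lemma 1.3). The treatment of a long autoregression follows Berk (1974). The block argument is the median-of-means device of Nemirovsky and Yudin (1983), developed for strongly mixing data by Lovas and Tukora (2026). We combine it with the fact that lower bounds for Gram matrices are cheap because their summands are nonnegative (Koltchinskii and Mendelson 2015; for mixing data, Ziemann, Tu, Pappas, and Matni 2023). What we contribute is the resulting proof.

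Section 2 defines the estimators, and Section 3 states the main theorem. Section 4 explains why its two supplementary conditions are needed, and Section 5 concludes. The proofs are in the Appendix.

## 2. ESTIMATION METHOD

### 2.1 The Infeasible Estimator

The errors have the two representations

$$u_t=\sum_{j\ge0}c_j\varepsilon_{t-j},\qquad u_t=\sum_{j\ge1}a_ju_{t-j}+\varepsilon_t, \tag{2}$$

where $c_0=1$ and the $\varepsilon_t$ are iid with mean 0 and variance $\sigma_\varepsilon^2>0$. Hence the filtered response

$$\underline Y_t=Y_t-\sum_{j\ge1}a_ju_{t-j}=m(X_t)+\varepsilon_t$$

has white noise errors.

Fix an interior point $x$ of the support $\mathcal X$ of $X_t$, fix a polynomial order $p\ge0$, and put $q=p+1$. Let $\phi(v)$ be the vector of monomials in $v\in\mathbb R^d$ of degree at most $p$, beginning with 1. Let $\psi(v)$ be the vector of monomials of degree $q$, and let $\mathbf m^{(q)}(x)$ hold the corresponding Taylor coefficients of $m$ at $x$. There are two nonnegative kernels $K_0,K_1$, two bandwidths $h_0,h_1\to0$, and a lag order $\tau$. Write

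$$H_i=K_i\phi\phi',\qquad n_i=Th_i^d,\qquad \mathbf e_1=(1,0,\dots,0)'.$$

The final smoother uses the times $\tau<t\le T$, for which $\tau$ lags are available. Its weights are

$$w_t=\mathbf e_1'G_1^{-1}(K_1\phi)\Big(\frac{X_t-x}{h_1}\Big),\qquad G_1=\sum_{t>\tau}H_1\Big(\frac{X_t-x}{h_1}\Big), \tag{3}$$

and the infeasible estimator is $\overline m(x)=\sum_tw_t\underline Y_t$. With $\mathbf M=\int H_1$, $\mathbf\Gamma=\int K_1H_1$, $\mathbf B=\int K_1\phi\psi'$, and $f_X$ the density of $X_t$, define

$$\beta(x)=\mathbf e_1'\mathbf M^{-1}\mathbf B\,\mathbf m^{(q)}(x),\qquad V(x)=\frac{\sigma_\varepsilon^2}{f_X(x)}\,\mathbf e_1'\mathbf M^{-1}\mathbf\Gamma\mathbf M^{-1}\mathbf e_1 .$$

The following result is standard. We prove it so that nothing is imported.

*Theorem 1.* Under assumptions 1–7 of Section 3,

$$\overline m(x)-m(x)-h_1^q\beta(x)=\sum_tw_t\varepsilon_t+O_p(h_1^{q+1})+o_p(n_1^{-1/2}),$$

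and $n_1^{1/2}\sum_tw_t\varepsilon_t\Rightarrow N(0,V(x))$.

### 2.2 The Feasible Estimator

The XLCM estimator is computed in three steps.

1. Form the pilot fits $\widehat m(X_t)=\sum_{s=1}^TS_{ts}Y_s$, where
$$S_{ts}=\mathbf e_1'G_0(X_t)^{-1}(K_0\phi)\Big(\frac{X_s-X_t}{h_0}\Big),\qquad G_0(z)=\sum_{s=1}^TH_0\Big(\frac{X_s-z}{h_0}\Big), \tag{4}$$
and the residuals $\widehat u_t=Y_t-\widehat m(X_t)$.

2. Regress $\widehat u_t$ on $\widehat u_{t-1},\dots,\widehat u_{t-\tau}$ by least squares over $\tau<t\le T$. This gives an estimate $\widehat{\mathbf A}=(\widehat a_1,\dots,\widehat a_\tau)'$ of $\mathbf A=(a_1,\dots,a_\tau)'$.

3. Set $\widetilde m(x)=\sum_tw_t\big(Y_t-\sum_{j\le\tau}\widehat a_j\widehat u_{t-j}\big)$.

Both sets of weights, (3) and (4), reproduce polynomials of degree at most $p$.

## 3. MAIN RESULT

The processes $\{X_t\}$ and $\{u_t\}$ are independent throughout. The following assumptions are those of XLCM, with their numbering.

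1. Each $K_i$ is the $d$-fold product of a bounded symmetric density with support $[-1,1]$. Its products with monomials of degree at most $2p+1$ are Lipschitz.
2. The strong mixing coefficients of $\{X_t\}$ satisfy $\sum_ii^\delta\alpha(i)^{1-2/\nu}<\infty$ for some $\nu>2$ and $\delta>1-2/\nu$. The densities of one to four distinct $X_t$'s are uniformly bounded, and bounded away from 0 on their supports.
3. $E|u_t|^\theta<\infty$ for some $\theta\ge\nu$.
4. On $\mathcal X$, $m$ has Lipschitz partial derivatives of order $q$, and $f_X$ is continuously differentiable. (As usual, smoothness on a closed set means that the function has an equally smooth extension to a neighborhood.)
5. The representations (2) are inverse to each other, and $|a_j|\le C\lambda^j$ for some $\lambda\in(0,1)$.
6. $\tau$ is the integer part of $\kappa\log T$, for some $\kappa>0$.
7. $h_0/h_1\to0$, $\;n_1^{1/2}h_0^{2q}\log T\to0$, and $\;n_1^{1/2}n_0^{-1}\log T\to0$.

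We also state two conditions that this list omits but the original proof relies on. The symbol $\succeq$ denotes the positive semidefinite order.

**(R)** For some $c_*>0$ and all large $T$, $\;E\,H_0\big((X_1-z)/h_0\big)\succeq c_*h_0^d\,\mathbf I$ for every $z\in\mathcal X$.

**(H)** $n_1^{1/2}\big(h_0^q+h_1^{q+1}\big)\to0$.

Condition (R) says that the pilot fit is well posed in the population. It holds for rectangles, convex bodies, and all other bounded supports with the interior cone property. Condition (H) follows from assumption 7 whenever $h_1=O(T^{-1/(2q+d)})$. This covers the order that balances squared bias and variance, and all undersmoothing bandwidths.

*Theorem 2.* Under assumptions 1–7 and (R), $\widetilde m(x)$ is well defined with probability tending to 1, and

$$\widetilde m(x)-\overline m(x)=O_p(h_0^q)+o_p(n_1^{-1/2}). \tag{5}$$

If (H) also holds, in particular if $h_1=O(T^{-1/(2q+d)})$, then

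$$\sqrt{Th_1^d}\,\big(\widetilde m(x)-m(x)-h_1^q\beta(x)\big)\Rightarrow N\big(0,V(x)\big). \tag{6}$$

Statement (6) is the conclusion of Theorem 2 of XLCM. It is obtained here for all $d$ and $p$, every $\kappa>0$, and every $\theta>2$.

## 4. THE TWO SUPPLEMENTARY CONDITIONS

This section is not used in the proofs. It shows that (6) does not follow from assumptions 1–7 alone.

*Condition (R).* XLCM replace $G_0(z)/n_0$ by $f_X(z)\int H_0$ at every sample point, and use uniform rates for the pilot fit (see their Lemmas A.2 and A.3). Condition (R) is weaker than the uniform validity of that approximation on $\mathcal X$.

To see that (R) holds under the cone property, note that each pilot window then contains a ball inside $\mathcal X$ of radius a fixed multiple of $h_0$. The integral of $H_0$ over a ball of fixed radius in $[-1,1]^d$ is positive definite, uniformly in the center by compactness.

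Some such condition is necessary. Let the $X_t$ be iid uniform on $\{0\le z_1\le1,\ 0\le z_2\le z_1^r\}$, and let $h_0=T^{-b}$ with $b>1/(r+1)$. The gap between the two smallest first coordinates is of order $T^{-1/(r+1)}$. With probability tending to 1, the leftmost point is therefore alone in its window, and $G_0(X_t)=K_0(0)\mathbf e_1\mathbf e_1'$ there. This matrix is singular if $p\ge1$. If $K_0(0)=0$, which assumption 1 allows, the fit has no data at all.

*Condition (H).* Assumption 7 lets $h_1$ tend to 0 arbitrarily slowly, and neither term of (H) can be dropped. Take $d=p=1$, $x=0$, and $X_t$ iid uniform on $[-1,1]$. Both examples below satisfy assumptions 1–7 and (R).

First let $m(z)=|z|^3$, $h_0=T^{-1/4}$, and $h_1=T^{-1/8}$. Then $\beta(0)=0$, whereas (A.4) gives $\sum_tw_tm(X_t)=h_1^3\{\int|v|^3K_1+o_p(1)\}$. Since $n_1^{1/2}h_1^3\to\infty$ and $n_1^{1/2}h_0^2\to0$, the left side of (6) diverges.

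Next let $m(z)=z^2$, $h_1=T^{-1/6}$, and $h_0=h_1/\log T$, with AR(1) errors and $a_1\ne0$. By Bernstein's inequality and a union bound over $t$, the pilot bias at $X_t$ is $h_0^2\{\int v^2K_0+o_p(1)\}$ uniformly over $|X_t|\le1-h_0$, and is uniformly $O_p(h_0^2)$ elsewhere. Times with $|X_{t-1}|>1-h_0$ carry total absolute weight $O_p(h_0)$. Hence (A.5) gives $\widetilde m(0)-\overline m(0)=h_0^2\{a_1\int v^2K_0+o_p(1)\}$. Now $n_1^{1/2}h_1^3\to0$ but $n_1^{1/2}h_0^2\to\infty$, and (6) fails again.

## 5. CONCLUSIONS

Under assumptions 1–7, (R), and (H), the oracle property follows from an eigenvalue bound, three counts of neighboring design points, and a crude rate for the fitted autoregression. Of the pilot smoother, the proof uses only that its weights are local, have squared length $O(n_0^{-1})$, and reproduce polynomials. It therefore applies unchanged to any other linear pilot whose weights depend only on the regressors and have these properties.

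## APPENDIX: PROOFS OF THEOREMS

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $\|\cdot\|$ for the Euclidean or operator norm. Constants $C$ do not depend on $T$, on time indices, or on lags, and $T$ is taken large. Put $I_t=1\{|X_t-x|\le h_1\}$. Sums involving $w_t$ or $I_t$ run over $\tau<t\le T$.

Besides Lyapunov's central limit theorem, we quote two inequalities.

- Bounded variables $\xi,\xi'$ that are measurable with respect to a past and a future $i$ steps apart satisfy $|\operatorname{cov}(\xi,\xi')|\le4\|\xi\|_\infty\|\xi'\|_\infty\alpha(i)$ (Ibragimov 1962).
- Independent centered variables satisfy $E|\sum\xi_t|^r\le2\sum E|\xi_t|^r$ for $1\le r\le2$ (von Bahr and Esseen 1965).

We first record three consequences of the assumptions.

*Bandwidths.* Since $n_1\ge n_0$, the last part of assumption 7 gives $n_0^{-1/2}\log T\to0$. In particular $n_1^{1/2}\ge\log T$, so the middle part gives $h_0^{2q}\log^2T\to0$. Thus

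$$(n_0^{-1/2}+h_0^q)\log T\to0. \tag{A.1}$$

*Errors.* The function $a(\zeta)=1-\sum a_j\zeta^j$ is analytic for $|\zeta|<1/\lambda$. In the open unit disk, $1/a(\zeta)=\sum c_j\zeta^j=O\{(1-|\zeta|)^{-1/2}\}$, because $\sum c_j^2<\infty$. So $a$ has no zero in the closed disk. It follows that $\sum|c_j|<\infty$ and that the spectral density of $\{u_t\}$ is bounded above and away from 0. For nonrandom $y_t$, therefore,

$$C^{-1}\sum y_t^2\le E\Big(\sum y_tu_t\Big)^2\le C\sum y_t^2. \tag{A.2}$$

By independence, (A.2) also holds conditionally on the regressors when the $y_t$ are functions of them. From (2), $E|\varepsilon_t|^\theta<\infty$. We may assume that $2<\theta\le4$.

*Regressors.* As $\alpha$ is nonincreasing, assumption 2 gives $i^{1+\delta}\alpha(i)^{1-2/\nu}\le C$, and hence $\alpha(i)\le Ci^{-2}$. Let $g$ be bounded by a constant and vanish outside a cube of side $4h$, with $h\le1$. The density bounds and the covariance inequality give $|\operatorname{cov}(g(X_0),g(X_i))|\le C\min(h^{2d},i^{-2})$ for $i\ge1$. Splitting the sum over $i$ at $h^{-d}$ yields

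$$\operatorname{var}\sum_{t=1}^\ell g(X_t)\le C\ell h^d. \tag{A.3}$$

### Proof of Theorem 1

For bounded $g$ vanishing outside $[-1,1]^d$, (A.3) and the smoothness of $f_X$ give

$$\frac1{n_1}\sum_{t>\tau}g\Big(\frac{X_t-x}{h_1}\Big)=f_X(x)\int g+O_p(h_1+n_1^{-1/2}). \tag{A.4}$$

In particular, $G_1/n_1$ tends in probability to the positive definite matrix $f_X(x)\mathbf M$. Consequently $|w_t|\le O_p(n_1^{-1})I_t$ uniformly in $t$, and $\sum I_t=O_p(n_1)$. By polynomial reproduction, Taylor's theorem, and (A.4),

$$\begin{aligned}
\sum_tw_tm(X_t)-m(x)&=h_1^q\sum_tw_t\,\psi\Big(\frac{X_t-x}{h_1}\Big)'\mathbf m^{(q)}(x)+O_p(h_1^{q+1})\\
&=h_1^q\beta(x)+O_p(h_1^{q+1}+h_1^qn_1^{-1/2}).
\end{aligned}$$

This proves the expansion. Also by (A.4), $\sigma_\varepsilon^2n_1\sum w_t^2\to V(x)$ in probability, and $\sum|n_1^{1/2}w_t|^\theta=O_p(n_1^{1-\theta/2})=o_p(1)$. By Lyapunov's theorem, the conditional characteristic function of $n_1^{1/2}\sum w_t\varepsilon_t$ given the regressors tends in probability to that of $N(0,V(x))$. Taking expectations completes the proof. ∎

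### Proof of Theorem 2

Let $\Delta_t=\widehat m(X_t)-m(X_t)$, so that $\widehat u_t=u_t-\Delta_t$. Put

$$Z_j=\sum_tw_tu_{t-j},\qquad R_j=\sum_tw_t\Delta_{t-j}.$$

Subtracting the definitions of the two estimators gives

$$\widetilde m(x)-\overline m(x)=\sum_{j>\tau}a_jZ_j+\sum_{j\le\tau}a_jR_j+\sum_{j\le\tau}(\widehat a_j-a_j)(R_j-Z_j). \tag{A.5}$$

Three lemmas bound the right side.

*Lemma A.1.* Under assumptions 1–7 and (R), there is a $c>0$ such that the event

$$\Omega_T=\{G_1\succeq cn_1\mathbf I,\ \text{ and }\ G_0(z)\succeq cn_0\mathbf I\text{ for all }z\in\mathcal X\}$$

has probability tending to 1.

*Proof of Lemma A.1.* The matrix $G_1$ is covered by (A.4). By (R), every pilot window centered in $\mathcal X$ has probability at least a constant times $h_0^d$, so $\mathcal X$ is bounded. For fixed $\rho\in(0,1)$, it therefore has a $\rho h_0$-net of at most $Ch_0^{-d}\le CT$ points of $\mathcal X$.

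Let $\Lambda$ be a Lipschitz constant of $H_0$. If $z$ is a net point and $|z'-z|\le\rho h_0$, then

$$H_0\Big(\frac{y-z'}{h_0}\Big)\succeq g_z(y):=H_0\Big(\frac{y-z}{h_0}\Big)-\Lambda\rho\,1\{|y-z|\le2h_0\}\,\mathbf I.$$

Since $f_X$ is bounded, (R) lets us fix $\rho$ so small that $Eg_z(X_1)\succeq\frac12c_*h_0^d\mathbf I$.

Let $k=\lfloor\frac12\log T\rfloor$ and $\ell=\lfloor T/(4k)\rfloor$. Choose $2k$ blocks of $\ell$ consecutive times, separated by gaps of length $\ell$. Call a block *good for* $z$ if the sum of $g_z(X_s)$ over it is $\succeq\frac14c_*\ell h_0^d\mathbf I$, and *bad* otherwise. By (A.3) applied entrywise and Chebyshev's inequality, a block is bad with probability at most $\pi_T=Ck/n_0$, and $\pi_T\to0$ by (A.1).

Applying the definition of $\alpha$ repeatedly, $k$ specified blocks are all bad with probability at most $\pi_T^k+k\alpha(\ell)=O(T^{-2}\log^3T)$. There are at most $4^k\le T^{0.7}$ ways to specify them, and at most $CT$ net points. So, with probability tending to 1, every net point has at least $k$ good blocks. As $H_0\succeq0$, we may discard all other observations, and obtain $G_0(z')\succeq\frac14c_*k\ell h_0^d\mathbf I\succeq cn_0\mathbf I$ for every $z'\in\mathcal X$. ∎

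The event $\Omega_T$ depends only on the regressors. Write $E_*\xi=E(\xi1_{\Omega_T})$ and

$$r_T=h_0^q+n_1^{-1/2}(n_0^{-1}+h_1^d)^{1/2}=h_0^q+o(n_1^{-1/2}).$$

*Lemma A.2.* Under assumptions 1–7 and (R),

$$E_*Z_j^2\le C/n_1\ \ (j\ge1),\qquad E_*\Delta_t^2\le C(n_0^{-1}+h_0^{2q})\ \ (1\le t\le T),\qquad E_*R_j^2\le Cr_T^2\ \ (1\le j\le\tau).$$

*Proof of Lemma A.2.* Let $S_t=(S_{t1},\dots,S_{tT})'$ and $J_{ts}=1\{|X_t-X_s|\le2h_0\}$. Since $K_0H_0\preceq CH_0$, on $\Omega_T$ we have

$$\|S_t\|^2\le C\,\mathbf e_1'G_0(X_t)^{-1}\mathbf e_1\le C/n_0 .$$

Likewise $\sum w_t^2\le C/n_1$, which with (A.2) proves the bound for $Z_j$. Directly from (3), $|w_t|\le CI_t/n_1$ on $\Omega_T$.

Write $\Delta_t=b_t+\sum_sS_{ts}u_s$, where $b_t$ is the conditional bias. The vectors $S_t$ and $S_s$ have disjoint supports unless $J_{ts}=1$. Polynomial reproduction expresses $b_t$ as the inner product of $S_t$ with the Taylor remainders of $m$ in the window of $X_t$, each of which is at most $Ch_0^q$ in size. By the Cauchy–Schwarz inequality, on $\Omega_T$,

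$$|S_t'S_s|\le\frac{C}{n_0}J_{ts},\qquad b_t^2\le\frac{Ch_0^{2q}}{n_0}\sum_sJ_{ts}. \tag{A.6}$$

It remains to count neighbors. We claim that

$$\sum_sEJ_{ts}\le Cn_0,\qquad\sum_sE\,I_tJ_{t-j,s}\le Ch_1^dn_0,\qquad\sum_sE\,I_tI_sJ_{t-j,s-j}\le Ch_1^d(1+n_0h_1^d). \tag{A.7}$$

When the time indices in a summand are distinct, their joint density is bounded and $\mathcal X$ has finite volume. The three summands are then at most $Ch_0^d$, $Ch_1^dh_0^d$, and $Ch_1^{2d}h_0^d$, respectively. Indices can coincide only for $s\in\{t,t-j,t+j\}$. Such a term is at most 1 in the first sum, and at most $EI_t\le Ch_1^d$ in the other two. This proves (A.7).

The bound for $\Delta_t$ follows from (A.2), (A.6), and the first count. For the bias part of $R_j$, the Cauchy–Schwarz inequality and the second count give

$$E_*\Big(\sum_tw_tb_{t-j}\Big)^2\le\frac C{n_1}\sum_tE_*I_tb_{t-j}^2\le\frac{Ch_0^{2q}}{n_1n_0}\,Th_1^dn_0=Ch_0^{2q}.$$

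The rest of $R_j$ is a linear form in $(u_1,\dots,u_T)$ with coefficient vector $\sum_tw_tS_{t-j}$. By (A.2), (A.6), and the third count, its second moment on $\Omega_T$ is at most

$$CE_*\Big\|\sum_tw_tS_{t-j}\Big\|^2\le\frac{C}{n_1^2n_0}\sum_{t,s}E\,I_tI_sJ_{t-j,s-j}\le\frac C{n_1}\Big(\frac1{n_0}+h_1^d\Big).\qquad∎$$

*Lemma A.3.* Under assumptions 1–7 and (R), $\widehat{\mathbf A}$ exists with probability tending to 1, and $\|\widehat{\mathbf A}-\mathbf A\|=o_p(\tau^{-1/2})$.

*Proof of Lemma A.3.* Let $\gamma(i)=Eu_tu_{t-i}$. For $0\le i,j\le\tau$, let $\widehat\gamma_{ij}$ and $\overline\gamma_{ij}$ be the averages of $\widehat u_{t-i}\widehat u_{t-j}$ and $u_{t-i}u_{t-j}$ over $\tau<t\le T$. Regard $u$ and $\Delta$ as vectors in $\mathbb R^T$. By the Cauchy–Schwarz inequality and Lemma A.2,

$$\max_{i,j}|\widehat\gamma_{ij}-\overline\gamma_{ij}|\le\frac{2\|u\|\|\Delta\|+\|\Delta\|^2}{T-\tau}=O_p(n_0^{-1/2}+h_0^q).$$

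For any lags $k,l\ge0$, the average of $\varepsilon_{t-k}\varepsilon_{t-l}-\sigma_\varepsilon^21\{k=l\}$ over the same times has $L^1$ norm at most $CT^{2/\theta-1}$. If $k\ne l$, this holds because the terms are uncorrelated with variance $\sigma_\varepsilon^4$. If $k=l$, it is the von Bahr–Esseen inequality with $r=\theta/2$. Since $\sum|c_j|<\infty$, it follows that $E|\overline\gamma_{ij}-\gamma(i-j)|\le CT^{2/\theta-1}$. Summing over $i,j$ and using (A.1),

$$D_T:=\max_{i,j}|\widehat\gamma_{ij}-\gamma(i-j)|=O_p\big(n_0^{-1/2}+h_0^q+\tau^2T^{2/\theta-1}\big)=o_p(1/\tau).$$

The matrix $\widehat\Sigma=(\widehat\gamma_{ij})_{1\le i,j\le\tau}$ is within $\tau D_T=o_p(1)$, in operator norm, of the covariance matrix of $(u_1,\dots,u_\tau)$. By (A.2), it is invertible with probability tending to 1, and $\|\widehat\Sigma^{-1}\|=O_p(1)$.

By the normal equations, the $i$th coordinate of $\widehat\Sigma(\widehat{\mathbf A}-\mathbf A)$ is $\widehat\gamma_{i0}-\sum_{j\le\tau}a_j\widehat\gamma_{ij}$. As $\gamma(i)=\sum_{j\ge1}a_j\gamma(i-j)$ for $i\ge1$, this coordinate is at most $C(D_T+\lambda^\tau)$ in size. Hence $\|\widehat{\mathbf A}-\mathbf A\|=O_p\{\tau^{1/2}(D_T+\lambda^\tau)\}=o_p(\tau^{-1/2})$. ∎

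We return to (A.5) and work on $\Omega_T$. By Lemma A.2 and Minkowski's inequality, the first sum is $O_p(\lambda^\tau n_1^{-1/2})$ and the second is $O_p(r_T)$. By Lemmas A.2 and A.3, the third is at most

$$\|\widehat{\mathbf A}-\mathbf A\|\Big\{\sum_{j\le\tau}(R_j-Z_j)^2\Big\}^{1/2}=o_p(\tau^{-1/2})\,O_p\big\{\tau^{1/2}(r_T+n_1^{-1/2})\big\}=o_p(r_T+n_1^{-1/2}).$$

Since $r_T=h_0^q+o(n_1^{-1/2})$, this proves (5). Under (H), (5) and Theorem 1 give (6). ∎
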